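# EGGROLL, Reweighted: From $1/r$ to $1/r!$ Bias in Low-Rank Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

EGGROLL imitates dense Gaussian evolution strategies (ES) using fitness evaluations at rank-$r$ perturbations. Its bias is of order $1/r$, and combining two ranks is known to give $1/r^2$. We determine how small the bias can be when the perturbation law and update weights are arbitrary and only the rank is constrained. For objectives of bounded Barron norm, the answer is $r^{-(1+o(1))r}$, uniformly over all matrix shapes with both sides larger than $r$. The construction treats rank as a sample size and gives one factor a signed law built from Haar measure on $O(r)$. We also determine the price of small bias in variance. If evaluation noise may be amplified by a factor $M\in[2,e^r]$, and both sides exceed a constant multiple of $r$, the least bias is $\exp(-\Theta((r\log^2M)^{1/3}))$. A signed mixture of ordinary EGGROLL updates attains this rate. Without reweighting, no perturbation law improves on $1/r$ for such matrices.

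## 1 Introduction

Evolution strategies estimate the gradient of a Gaussian-smoothed fitness from function values alone (Nesterov and Spokoiny, 2017; Salimans et al., 2017). For a large weight matrix $W\in\mathbb R^{m\times n}$, giving every population member its own dense Gaussian perturbation $E_\infty$ is expensive. EGGROLL (Sarkar et al., 2025) uses instead

$$E_r=r^{-1/2}AB^\top,\qquad A\in\mathbb R^{m\times r},\quad B\in\mathbb R^{n\times r},\tag{1}$$

with independent standard Gaussian factors. Each member then needs only $O(r(m+n))$ extra work per activation.

This substitution changes the expected update. Sarkar et al. bound the change by $O(1/r)$. Kaya and Hashemi (2026) compute the mean field exactly and show that it can repel from an optimum. They also prove that the $1/r$ rate is tight for EGGROLL and obtain $O(r^{-2})$ by extrapolating from two ranks.

These results concern particular estimators. The computational saving, however, requires only that each evaluated perturbation have low rank. We therefore ask: *(i) can a better perturbation law beat $1/r$, (ii) how closely can any use of rank-$r$ evaluations reproduce dense ES, and (iii) how much of that accuracy survives when variance is controlled?*

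Table 1 gives the answers. The $1/r$ rate comes from weighting each evaluation by its own perturbation. The obstruction from rank itself is factorially small.

| Estimators allowed | Least worst-case bias | Rank needed for bias $\epsilon$ |
|---|---|---|
| Any law, no reweighting | $\Theta(1/r)$ | $\Theta(1/\epsilon)$ |
| Noise amplified by at most $M$ | $\exp(-\Theta((r\log^2M)^{1/3}))$ | $\Theta(\log^3\frac1\epsilon)$ for fixed $M\ge2$ |
| Unrestricted | $r^{-(1+o(1))r}$ | $(1+o(1))\log\frac1\epsilon\,/\log\log\frac1\epsilon$ |

*Table 1: Bias relative to dense Gaussian ES on the Barron unit ball, for sufficiently wide matrices.*

**Contributions.**

- We construct a rank-$r$ estimator whose bias is factorially small in every dimension. A determinantal objective shows that its exponent is optimal, including the leading constant.
- We prove a lower bound relating rank, bias and variance for every nonadaptive linear estimator, with no restriction on its radii or weights.
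- We match that bound with a mixture that changes only the rank and scalar weight of each EGGROLL population member.

**Related work.** The closest result is the expansion of Kaya and Hashemi (2026, Theorem 4.2 and Appendix E.1). It covers all objectives of polynomial growth, but its constants depend on dimension and its proof takes $r>mn/2$. We use a Fourier class like the one in their resolvent theorem, and our bounds hold for $r\ll\min(m,n)$. The constructions draw on Richardson extrapolation and on Bessel functions of matrix argument. Appendix A credits these ingredients.

## 2 The bias of a low-rank rule

We first specify the estimators to be compared. Assume $m\ge n$, transposing if necessary. Unmarked matrix norms and inner products are Frobenius, and $c,C$ denote positive absolute constants.

A *rank-$r$ rule* $\nu$ is the joint law of two random $m\times n$ matrices: a perturbation $E$ of rank at most $r$ and an integrable weight $S$. Its mean field at radius $\sigma$ and its *cost* are

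$$g^f_{\nu,\sigma}(W)=\frac1\sigma\mathbb E[S f(W+\sigma E)],\qquad \operatorname{cost}(\nu)=\frac{\mathbb E\|S\|}{\sqrt{mn}}.\tag{2}$$

Any estimator $(N\sigma)^{-1}\sum_{i\le N}S_if(W+\sigma E_i)$ whose pairs $(E_i,S_i)$ are chosen independently of $f$ gives a rule, by drawing $i$ uniformly. This includes antithetic pairs, leave-one-out baselines, multiple radii and alternative score approximations. Linear combinations of rules are also rules.

Cost measures noise amplification. Independent evaluation noise of variance $v$ contributes variance at least $\operatorname{cost}(\nu)^2\,mnv/(N\sigma^2)$ to such an estimator. For dense ES, the contribution is $mnv/(N\sigma^2)$.

Write $\nu_r$ for EGGROLL, where $S=E=E_r$, and $\nu_\infty$ for dense ES. Define the multiplier $\widehat\nu(T)=\mathbb E[Se^{i\langle T,E\rangle}]$. Then $\widehat\nu_\infty(T)=ie^{-\|T\|^2/2}T$, and Theorem 2.1 of Kaya and Hashemi gives

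$$\Phi_r(T):=\mathbb Ee^{i\langle T,E_r\rangle}=\det\Big(I+\frac{TT^\top}r\Big)^{-r/2},\qquad \widehat\nu_r(T)=i\Phi_r(T)\Big(I+\frac{TT^\top}r\Big)^{-1}T.\tag{3}$$

Some regularity of $f$ is necessary, since for $r<n$ a rule sees only a null set. We take $f(W)=\int e^{i\langle T,W\rangle}\mu_f(dT)$ for a finite complex measure $\mu_f$, with the norm $\|f\|_{\mathcal B}=\int\|T\|\,|\mu_f|(dT)$ of Barron (1993). Define

$$\operatorname{bias}(\nu):=\sup_{\|f\|_{\mathcal B}\le1}\sup_W\|g^f_{\nu,\sigma}(W)-g^f_{\nu_\infty,\sigma}(W)\|=\sup_{T\ne0}\frac{\|\widehat\nu(T)-\widehat\nu_\infty(T)\|}{\|T\|}.\tag{4}$$

The equality follows from $g^f_{\nu,\sigma}(W)=\sigma^{-1}\int\widehat\nu(\sigma T)e^{i\langle T,W\rangle}\mu_f(dT)$ and from testing single modes. Thus the bias does not depend on $\sigma$. Restricting to real $f$ changes it by a factor of at most $\sqrt2$.

Let $\varepsilon(r,M)$ be the infimum of the bias over rank-$r$ rules of cost at most $M$, and let $\varepsilon(r)=\varepsilon(r,\infty)$. Our first result shows that changing the law alone achieves little.

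**Proposition 2.1 (No law beats $1/r$ without reweighting).** *EGGROLL has bias at most $5/r$. If $n\ge Cr$, every rank-$r$ rule with $S=E$ has bias at least $c/r$.*

The proof is in Appendix B.1.

## 3 How much can rank $r$ see?

We now allow arbitrary weights.

**Theorem 3.1 (The factorial law).** *For all $m\ge n>r\ge2$,*

$$\frac{e^{-2r-4}}{(r+1)!}\le\varepsilon(r)\le\frac{(C\log r)^{3r}}{r!}.\tag{5}$$

*Hence $\log(1/\varepsilon(r))=r\log r+O(r\log\log r)$ as $r\to\infty$, uniformly in $m,n$. The lower bound also holds for adaptive, nonlinear procedures that query only rank-$r$ perturbations of the given $W$.*

To leading order in the exponent, the problem is equally hard at width $r+1$ and at arbitrarily large width.

The upper bound rests on a statistical reading of (1). Keep $A$ Gaussian, and give $B$ a signed density with Fourier transform $h$. The signed law of $AB^\top$ then has Fourier transform $\mathbb E\,h(T^\top A)$. The columns of $T^\top A$ are $r$ independent Gaussian vectors with covariance $T^\top T$. Imitating dense ES therefore amounts to estimating $\exp(-\frac12\operatorname{tr}T^\top T)$ with little bias from **a sample of size $r$**. EGGROLL is the plug-in estimator $h(\Xi)=e^{-\|\Xi\|^2/(2r)}$.

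We replace it by a matrix Bessel function. For a positive semidefinite $p\times p$ matrix $\Gamma$ and for $x\in[0,\infty)^m$, set

$$\mathcal J_p(\Gamma)=\int_{O(p)}e^{i\operatorname{tr}(\Gamma^{1/2}O)}dO,\qquad \Psi_p(x)=\mathbb E\,\mathcal J_p\big(A^\top\operatorname{diag}(x)A\big).\tag{6}$$

Here $dO$ is Haar probability measure and $A$ is an $m\times p$ standard Gaussian matrix. Put $\Psi_0=1$. In our application, $x$ is the spectrum of $TT^\top$. Let $e_p$ denote the $p$th elementary symmetric polynomial.

**Proposition 3.2 (The effect of one more rank).** *We have $\Psi_m(x)=e^{-e_1(x)/2}$. For $1\le p\le m$ and every $j$,*

$$|\Psi_p-\Psi_{p-1}|\le\frac{e_p}{(p+1)!},\qquad|\partial_j\Psi_p-\partial_j\Psi_{p-1}|\le\frac{e_{p-1}+e_p}{p!}\qquad\text{on }[0,\infty)^m.\tag{7}$$

The proof writes each increment exactly as the expectation of a Gram determinant times a characteristic function. Since $e_p\le e_1^p/p!$, the error of $\Psi_r$ is factorially small at moderate frequencies. A Gaussian damping factor handles the remaining frequencies, and extrapolation in the damping parameter removes its effect. Neither step increases the rank. Proofs appear in Appendices B.2 and B.3.

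## 4 The sampling cost of small bias

Theorem 3.1 permits heavy cancellation between evaluations, which a finite population cannot resolve. The next result describes what remains possible at a prescribed cost.

**Theorem 4.1 (Rank, bias and variance).** *If $2\le M\le e^r$ and $n\ge Cr$, then*

$$\exp\big(-C(r\log^2M)^{1/3}\big)\le\varepsilon(r,M)\le C\exp\big(-c(r\log^2M)^{1/3}\big).\tag{8}$$

*The upper bound holds for all $m,n$ and all $1<M\le e^r$.*

An arbitrarily small fixed variance overhead is therefore enough to replace $1/r$ by a stretched exponential. Factorial accuracy is much more expensive. For $M>e^r$, applying the theorem at rank $\lceil\log M\rceil$ gives $\varepsilon(r,M)\ge M^{-C}$ whenever $n\ge C\log M$.

The lower bound averages the multiplier over random frequencies of rank three. The resulting error is a bounded holomorphic function of two variables $(u,y)$, and it is small on the real region $y\le u^2/4$. Low-rank and dense perturbations must differ when $u\asymp\log M$ and $y\asymp r\log M$. We connect these regions by the curve $\zeta\mapsto(u/\zeta,y\zeta)$, which meets the first when $\zeta^3\le u^2/(4y)$. This is the origin of the cube root. Appendix B.4 gives the proof.

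## 5 Mixing ranks attains the tradeoff

The upper bound in Theorem 4.1 uses only the perturbations (1). For distinct positive nodes $t_0,\dots,t_{k-1}$ and a smooth real function $\varphi$, Lagrange interpolation gives

$$w_j=\prod_{l\ne j}\frac{t_l}{t_l-t_j},\qquad\Big|\varphi(0)-\sum_jw_j\varphi(t_j)\Big|\le\Big(\prod_jt_j\Big)\sup_{0\le t\le\max t_j}\frac{|\varphi^{(k)}(t)|}{k!}.\tag{9}$$

Take $t_j=1/r_j$ and $\Lambda=\sum_j|w_j|$. Each population member draws $j$ with probability $|w_j|/\Lambda$, computes an EGGROLL update at rank $r_j$, and multiplies it by $\Lambda\operatorname{sign}(w_j)$. This realizes the rule $\sum_jw_j\nu_{r_j}$ with $\mathbb E\|S\|^2=\Lambda^2mn$, so its cost is at most $\Lambda$.

**Proposition 5.1 (Extrapolation of every order).** *For any $k$ distinct ranks and all $m,n$,*

$$\operatorname{bias}\Big(\sum_jw_j\nu_{r_j}\Big)\le\frac{2(6k/e)^k}{r_0\cdots r_{k-1}}.\tag{10}$$

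Suitable spacing keeps the weights bounded as the order grows.

**Lemma 5.2 (Stable nodes).** *Let $Q>0$ and $\tau_j=1+j^2/Q^2$. If $t_{j+1}/t_j\ge\tau_{j+1}/\tau_j$ for every $j$, then $\sum_j|w_j|\le\cosh(\pi Q)$ for every $k$.*

The rule attaining (8) is

$$Q=\frac{\log M}\pi,\qquad k=\Big\lfloor\frac{(rQ^2)^{1/3}}{14}\Big\rfloor,\qquad r_0=r,\qquad r_{j+1}=\Big\lfloor\frac{r_j\tau_j}{\tau_{j+1}}\Big\rfloor.\tag{11}$$

Mixtures also handle some discontinuous rewards, such as the accuracy of a binary classifier whose score is linear in $W$.

**Corollary 5.3 (Threshold rewards).** *Let $f(W)=\sum_ic_i\mathbf 1\{\langle G_i,W\rangle>\theta_i\}$ with $G_i\ne0$. If all $k$ ranks are at least $12k$, the mixture's mean field is everywhere within $\sqrt6\,e^{-k}\sum_i|c_i|/\sigma$ of the dense field.*

Appendix C proves these statements.

All our upper bounds on bias extend to networks with unchanged constants. Place the weight matrices along the diagonal of one large matrix, and let the fitness ignore the other blocks. Each diagonal block of a rank-$r$ perturbation has rank at most $r$. For the mixture, a member draws one rank and perturbs all layers independently at that rank.

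## 6 Conclusion

Rank-$r$ evaluations determine the dense ES field on the Barron ball up to $r^{-(1+o(1))r}$. At bounded cost, the optimal error for wide matrices is $\exp(-\Theta(r^{1/3}))$, and a signed mixture of EGGROLL updates attains it.

These are worst-case rates with unoptimized constants. We ran no experiments and claim no gain at the very small ranks used in current LLM training. Two quantitative questions remain open: whether the factor $(\log r)^{3r}$ in (5) can be removed, and what cost is needed to reach factorial accuracy.

## Appendix A. Additional related work

Bach (2020) studies Richardson extrapolation in machine learning. Under the correspondence in Section 3, extrapolation in rank becomes the higher-order jackknife. Jiao and Han (2017) analyze that method, and Koltchinskii (2024) applies it at fixed order to trace functionals of a Gaussian covariance. Low et al. (2019) use Chebyshev spacing to obtain extrapolation weights of logarithmic total size. Lemma 5.2 is a variant of their idea. Potential theory is a standard tool for limits on extrapolation; see Demanet and Townsend (2019) for the one-variable problem. Theorem 4.1 additionally needs a reduction that covers rules which are not extrapolations.

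Matrix Bessel functions and their zonal expansions are due to Herz (1955) and James (1964). The identity $\Psi_m=e^{-e_1/2}$ is their classical Laplace transform. Sums over partitions with boundedly many rows, and their expressions as determinants or group integrals, appear in Gessel (1990) and Rains (1998). If $x=(t^2/m,\dots,t^2/m)$ and $m\to\infty$, then $\Psi_r(x)\to\int_{O(r)}e^{it\operatorname{tr}O}dO$. This limiting case is the setting of Johansson's (1997) superexponential central limit theorem. Proposition 3.2 controls every spectrum $x$.

Li and Woodruff (2021) compare Gaussian products with dense Gaussian matrices in total variation. Such comparisons require a large inner dimension, since the two laws are mutually singular for $r<n$.

## Appendix B. Proofs of the minimax rates

### B.1 Proof of Proposition 2.1

The upper bound is Proposition 5.1 with $k=1$. For the lower bound we introduce notation that is also used in Appendix B.4.

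For a matrix $E$, let $\alpha_i$ be the squared singular values of $\bar E=E/\sqrt{mn}$. Let $P_0,P_1,\dots$ be independent copies of $E_1/\sqrt{mn}$, so that $\mathbb E\|P_j\|^2=1$. By (3),

$$\mathbb E_Pe^{i\sqrt x\langle P_j,E\rangle}=h_E(x):=\prod_i(1+x\alpha_i)^{-1/2}.\tag{12}$$

For $E=E_\infty$, Gaussian moments give

$$\mathbb E\sum_i\alpha_i=1,\qquad\operatorname{Var}\sum_i\alpha_i=\frac2{mn},\qquad\mathbb E\sum_i\alpha_i^2=\frac{m+n+1}{mn}\le\frac3n.\tag{13}$$

Suppose $S=E$ and the bias is $\epsilon$. The characteristic function $\Phi$ of $E$ satisfies $\widehat\nu=-i\nabla\Phi$. Integrating (4) along a ray gives $|\Phi(T)-e^{-\|T\|^2/2}|\le\epsilon\|T\|^2/2$. Averaging over $T=\sum_j\sqrt{x_j}P_j$ yields

$$\Big|\mathbb E\prod_jh_E(x_j)-\mathbb E\prod_jh_{E_\infty}(x_j)\Big|\le\frac\epsilon2\sum_jx_j.\tag{14}$$

Put $h=h_E(1)$, $\beta_i=\alpha_i/(1+\alpha_i)$ and $\delta(E)=h_E(2)-h^2$. Since $h_E(2)=h^2\prod_i(1-\beta_i^2)^{-1/2}\le1$,

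$$\tfrac12h^2\sum_i\beta_i^2\le\delta(E)\le\sum_i\alpha_i^2.$$

The right inequality, (13) and (14) give $\mathbb E\delta(E)\le2\epsilon+3/n$. Also $\sum_i\beta_i\ge1-\prod_i(1-\beta_i)=1-h^2$. When $E$ has rank at most $r$, Cauchy–Schwarz therefore gives $\delta(E)\ge(h-h^3)^2/(2r)$.

By (13), $h_{E_\infty}(1)\to e^{-1/2}$ in probability as $n\to\infty$, uniformly in $m\ge n$. Since $e^{-1/2}-e^{-3/2}>1/3$, equation (14) implies $\mathbb E[h-h^3]\ge1/3-2\epsilon$ for large $n$. If $\epsilon\le1/12$, Jensen's inequality now gives $2\epsilon+3/n\ge1/(72r)$. Taking $n\ge Cr$ completes the proof. $\square$

### B.2 Proof of Proposition 3.2

We use standard facts about zonal polynomials (James, 1964; Muirhead, 1982, Chapter 7; Macdonald, 1995, Chapters VI–VII). For a partition $\kappa$ with $\ell(\kappa)$ parts, $C_\kappa(X)$ is a homogeneous symmetric polynomial of degree $|\kappa|$ in the eigenvalues of $X$. It has nonnegative coefficients, is unaffected by appending zero eigenvalues, and vanishes if $\operatorname{rank}X<\ell(\kappa)$. Write $(a)_\kappa=\prod_i(a-\frac{i-1}2)_{\kappa_i}$, using rising factorials. Below, $O$ is Haar distributed on $O(p)$.

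**(Z1)** $\sum_\kappa C_\kappa(X)/|\kappa|!=e^{\operatorname{tr}X}$.

**(Z2)** For symmetric $p\times p$ matrices and $\ell(\kappa)\le p$, $\ \mathbb E\,C_\kappa(XOYO^\top)=C_\kappa(X)C_\kappa(Y)/C_\kappa(I_p)$.

**(Z3)** For real $p\times p$ matrices $N$ and complex $z$,
$$\mathbb E\,e^{z\operatorname{tr}(NO)}=\sum_{\ell(\kappa)\le p}\frac{C_\kappa(z^2N^\top N/4)}{(p/2)_\kappa|\kappa|!}.$$

**(Z4)** For an $m\times p$ standard Gaussian $A$, $\ \mathbb E\,C_\kappa(A^\top XA)=2^{|\kappa|}(p/2)_\kappa C_\kappa(X)$. This is usually stated for $p\ge m$. It holds for all $p$ because the moments of $AA^\top$ are polynomials in $p$.

**(Z5)** For $p\ge\ell(\kappa)$, the following quantity is independent of $p$:
$$d_\kappa:=\frac{C_\kappa(I_p)}{4^{|\kappa|}|\kappa|!\,(p/2)_\kappa}=\frac{\prod_{i<j\le p}(2\kappa_i-2\kappa_j-i+j)}{\prod_{i\le p}(2\kappa_i+p-i)!}.$$

**(Z6)** If $\Gamma$ is $p\times p$ and $\ell(\mu)\le p$, then
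$$\frac{C_{\mu+1^p}(\Gamma)}{C_{\mu+1^p}(I_p)}=\det\Gamma\cdot\frac{C_\mu(\Gamma)}{C_\mu(I_p)}.$$

**An exact increment.** Let $X=\operatorname{diag}(x)$ and $\Gamma=A^\top XA$. By (Z3) and (Z4),

$$\Psi_p(x)=\sum_{\ell(\kappa)\le p}\frac{C_\kappa(-X/2)}{|\kappa|!}.$$

Termwise integration is valid because the series of absolute values has expectation at most $e^{e_1(x)/2}$. Now (Z1) gives the formula for $\Psi_m$.

The increment $D_p:=\Psi_p-\Psi_{p-1}$ is the expectation of the terms with exactly $p$ parts in

$$\mathcal J_p(\Gamma)=\sum_{\ell(\kappa)\le p}(-1)^{|\kappa|}d_\kappa\frac{C_\kappa(\Gamma)}{C_\kappa(I_p)}.$$

These terms have $\kappa=\mu+1^p$. By (Z5),

$$\frac{d_{\mu+1^p}}{d_\mu}=\prod_{i=1}^p\frac1{(2\mu_i+p-i+1)(2\mu_i+p-i+2)}=\frac1{p!\,(p+1)!}\cdot\frac{(\frac p2)_\mu}{(\frac{p+2}2)_\mu}\cdot\frac{(\frac{p+1}2)_\mu}{(\frac{p+3}2)_\mu}.$$

The second equality uses $(a)_\mu/(a+1)_\mu=\prod_{i\le p}\frac{2a-i+1}{2a-i+1+2\mu_i}$. Applying (Z6), we obtain

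$$D_p(x)=\frac{(-1)^p\,\mathbb E[\det\Gamma\cdot\mathcal K(\Gamma)]}{p!\,(p+1)!},\qquad\mathcal K(\Gamma)=\sum_{\ell(\mu)\le p}\frac{(\frac{p+1}2)_\mu}{(\frac{p+3}2)_\mu}\cdot\frac{C_\mu(-\Gamma/4)}{(\frac{p+2}2)_\mu|\mu|!}.\tag{15}$$

**The factor $\mathcal K$ is a characteristic function.** Let $V_1$ be the upper-left $p\times(p+1)$ block of a Haar matrix in $O(p+3)$. Let $V_2$ be the upper-left $(p+1)\times p$ block of an independent Haar matrix in $O(p+2)$. By (Z2) and (Z5),

$$\mathbb E\,C_\mu(V_1^\top\Gamma V_1)=C_\mu(\Gamma)\,\frac{(\frac{p+1}2)_\mu}{(\frac{p+3}2)_\mu}.$$

Apply (Z3) in dimension $p+2$ to $\Gamma^{1/2}V_1$ padded with zeros, and then average over $V_1$. This gives

$$\mathcal K(\Gamma)=\mathbb E\,e^{i\operatorname{tr}(\Gamma^{1/2}V_1V_2)}.$$

Hence $|\mathcal K|\le1$ on positive semidefinite matrices.

The function $\mathcal K(\operatorname{diag}(s_1^2,\dots,s_p^2))$ is even in each $s_i$. Its second derivative in $s_i$ has modulus at most one because $\|V_1V_2\|_{\rm op}\le1$. Its first derivative therefore has modulus at most $|s_i|$, so its derivative with respect to $s_i^2$ has modulus at most $1/2$. By conjugation invariance, $\|\nabla\mathcal K(\Gamma)\|_{\rm op}\le1/2$.

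**The bounds.** Write $\Gamma=\sum_jx_ja_ja_j^\top$, where $a_j\in\mathbb R^p$ are the rows of $A$. Cauchy–Binet gives $\det\Gamma=\sum_{|I|=p}\det(A_I)^2\prod_{i\in I}x_i$. Each summand is nonnegative and is either independent of $a_j$ or a quadratic form in $a_j$. Therefore

$$\mathbb E\det\Gamma=p!\,e_p,\qquad\mathbb E|\partial_j\det\Gamma|\le p!\,e_{p-1},\qquad\mathbb E[\|a_j\|^2\det\Gamma]\le(p+2)\,p!\,e_p.$$

Substitution into (15) gives $|D_p|\le e_p/(p+1)!$. Differentiating (15) gives

$$|\partial_jD_p|\le\frac{e_{p-1}+\frac{p+2}2e_p}{(p+1)!}\le\frac{e_{p-1}+e_p}{p!}.\qquad\square$$

### B.3 Proof of Theorem 3.1

**Construction of a rule.** For complex $\Xi\in\mathbb C^{n\times r}$, nonnegativity of the coefficients gives $|C_\kappa(\Xi^\top\Xi)|\le C_\kappa(I_r)\|\Xi\|_{\rm op}^{2|\kappa|}$. By (Z3), $\mathcal J_r(\Xi^\top\Xi)$ is therefore entire and bounded by $e^{r\|\Xi\|_{\rm op}}$. Cauchy's estimates show that its derivatives also grow at most exponentially. For $b>0$, it follows that

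$$e^{-b\|\Xi\|^2/2}\mathcal J_r(\Xi^\top\Xi)=\int e^{i\langle\Xi,B\rangle}\rho_b(B)\,dB\qquad(\Xi\in\mathbb R^{n\times r})$$

for a real Schwartz function $\rho_b$, since the left side is real, even and Schwartz.

Define the rank-$r$ rule $\nu^{(b)}$ as follows. Draw a standard Gaussian $A\in\mathbb R^{m\times r}$, draw $B$ independently with density $|\rho_b|/\|\rho_b\|_1$, and set

$$E=AB^\top,\qquad S=\|\rho_b\|_1\operatorname{sign}(\rho_b(B))\,E.$$

For a function $F$ on $[0,\infty)^m$, write

$$R_bF(x)=F(v)\prod_j(1+bx_j)^{-r/2},\qquad v_j=\frac{x_j}{1+bx_j},\qquad\lambda=\sum_jv_j.$$

Let $x$ be the spectrum of $TT^\top$. Absorbing the damping factor into the Gaussian density of $A$ gives

$$\mathbb E_A\int e^{i\langle T,AB^\top\rangle}\rho_b(B)\,dB=R_b\Psi_r(x).$$

The multiplier of $\nu^{(b)}$ is $-i\nabla_T$ of this expression. For a smooth spectral function, $\|\nabla_TF(x)\|\le2\|T\|\max_j|\partial_jF(x)|$. Thus, with $\gamma=e^{-e_1/2}$,

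$$\operatorname{bias}\Big(\sum_lw_l\nu^{(b_l)}\Big)\le2\sum_l|w_l|\sup_{x,j}|\partial_jR_{b_l}(\Psi_r-\gamma)|+2\sup_{x,j}\Big|\sum_lw_l\,\partial_jR_{b_l}\gamma-\partial_j\gamma\Big|.\tag{16}$$

**The rank error.** Suppose $0<b\le1/r$, and put $L=2/(rb)\ge2$. Since $\log(1+bx_j)\ge bv_j$,

$$|\partial_jR_bF(x)|\le e^{-\lambda/L}\big(\tfrac12|F(v)|+|\partial_jF(v)|\big).$$

Moreover, $e^{-\lambda/L}e_p(v)\le e^{-\lambda/L}\lambda^p/p!\le L^p$. Proposition 3.2 therefore gives $|\partial_jR_bD_p|\le2L^p/p!$. Summing over $r<p\le m$ yields

$$|\partial_jR_b(\Psi_r-\gamma)|\le\frac{2e^LL^{r+1}}{(r+1)!}.\tag{17}$$

**The damping error.** Fix $x$ and $j$, and let

$$\varphi(b)=-2\partial_jR_b\gamma(x)=\Big[\frac{rb}{1+bx_j}+\frac1{(1+bx_j)^2}\Big]\prod_l(1+bx_l)^{-r/2}e^{-x_l/(2+2bx_l)}.$$

Fix $b\in[0,1/r]$ and a complex $z$ with $|z|\le1/(2\lambda+6r)$. Then $1+(b+z)x_l=(1+bx_l)(1+zv_l)$ and $|zv_l|\le1/2$. Consequently,

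$$|1+zv_l|^{-r/2}\le e^{r|z|v_l}\le e^{v_l/6},\qquad\big|e^{-v_l/(2+2zv_l)}\big|\le e^{-v_l/3}.$$

The bracket has modulus at most $7$ at $b+z$, so $|\varphi(b+z)|\le7e^{-\lambda/6}$. Cauchy's estimate and maximization over $\lambda+3r$ give

$$\frac{|\varphi^{(k)}(b)|}{k!}\le7(2\lambda+6r)^ke^{-\lambda/6}\le7e^{r/2}\Big(\frac{12k}e\Big)^k.\tag{18}$$

**Choice of parameters.** Set $k=\lceil2r\log r\rceil$, $\tau_l=1+l^2/r^2$ and $b_l=\tau_l/(12k\tau_k)$ for $0\le l<k$. Use the weights (9) for these nodes.

Since $b_l\le1/(12k)\le1/r$, equations (9) and (18) bound the second term of (16) by $7e^{r/2-k}\le7r^{-r}$. Lemma 5.2 with $Q=r$ gives $\sum_l|w_l|\le e^{\pi r}$. Finally, $2/(rb_l)\le L_*:=24(k/r)\tau_k\le C\log^3r$. By (17),

$$\varepsilon(r)\le7r^{-r}+\frac{4e^{\pi r+L_*}L_*^{r+1}}{(r+1)!}\le\frac{(C\log r)^{3r}}{r!}.$$

**The lower bound.** Take $\sigma=1$ and $p=r+1$. Let $Y$ be the upper-left $p\times p$ block of $W$, and let a prime denote deletion of the first row and column. Define

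$$f(W)=\det Y\cdot\det Y'\cdot e^{-\|Y\|^2/p}.$$

Both $f$ and $-f$ vanish on all matrices of rank at most $r$. No procedure based at $W=0$ can distinguish them.

For standard Gaussian $Y$, integration by parts gives $\mathbb E[Y_{11}\det Y\det Y']=\mathbb E(\det Y')^2=r!$. This polynomial has degree $2p$. Rescaling the Gaussian therefore gives

$$\big(g^f_{\nu_\infty,1}(0)\big)_{11}=r!\,(1+2/p)^{-p^2/2-p}\ge r!\,e^{-p-2}.$$

Let $\xi,\eta$ be independent standard Gaussian $p\times p$ matrices. If $P$ is homogeneous of degree $d$ and affine in each entry, then

$$\mathbb E\big[P(\xi)e^{i\langle\xi,Y\rangle/\sqrt p}\big]=(i/\sqrt p)^dP(Y)e^{-\|Y\|^2/(2p)}.$$

Applying this to the two determinants yields

$$f(W)=(-i\sqrt p)^{2r+1}\,\mathbb E\big[\det\xi\,\det\eta'\,e^{i\langle\xi+\eta,Y\rangle/\sqrt p}\big].$$

Cauchy–Schwarz gives $\|f\|_{\mathcal B}\le p^r\sqrt{p!\,r!}\,\sqrt{2p^2}=\sqrt2\,p^{p+1/2}r!$. After normalization, the error on $f$ or on $-f$ is at least $e^{-p-2}p^{-p-1/2}/\sqrt2$. By Stirling's inequality, this exceeds $e^{-2p-2}/p!$. $\square$

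### B.4 Proof of Theorem 4.1

**The upper bound.** Use (11). If $k=0$, the zero rule has bias one and suffices. Otherwise, $Q\le r$ implies $7k\le r/2$, and also $7k^3/Q^2\le r/2$. Hence $7k\tau_k\le r$. Induction gives $r_j\ge r/\tau_j-j\ge6k$ for $j<k$.

The nodes $1/r_j$ satisfy Lemma 5.2, so the cost is at most $\cosh(\pi Q)\le M$. Proposition 5.1 bounds the bias by $2e^{-k}$, as required.

For the lower bound, let $\nu$ have cost at most $M$ and bias $\epsilon\le1$. We use the notation of Appendix B.1.

**Step 1: reduction to two variables.** By (3), $\mathbb E_{P_0}[\langle P_0,S\rangle e^{i\langle P_0,E\rangle}]=i\omega$, where

$$\omega=h_E(1)\,\big\langle S/\sqrt{mn},\,(I+\bar E\bar E^\top)^{-1}\bar E\big\rangle.$$

Since $\sum_i\alpha_i/(1+\alpha_i)^2\le\prod_i(1+\alpha_i)=h_E(1)^{-2}$, we have $|\omega|\le\|S\|/\sqrt{mn}$. Thus $\mathbb E|\omega|\le M$. For dense ES, the corresponding weight is

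$$\omega_\infty=h_{E_\infty}(1)\sum_i\frac{\alpha_i}{1+\alpha_i}\ge0,\qquad\mathbb E\omega_\infty\le1.$$

Define

$$H_E(u,y)=\prod_i(1+u\alpha_i+y\alpha_i^2)^{-1/2},\qquad G(u,y)=\mathbb E[\omega H_E(u,y)]-\mathbb E[\omega_\infty H_{E_\infty}(u,y)].$$

When $\operatorname{Re}u,\operatorname{Re}y>0$, each $1+u\alpha_i+y\alpha_i^2$ has real part at least one. Hence $G$ is holomorphic there and $|G|\le M+1$.

For real $u\ge0$ and $0\le y\le u^2/4$, write $u=x_1+x_2$ and $y=x_1x_2$ with $x_1,x_2\ge0$. Let $T=P_0+\sqrt{x_1}P_1+\sqrt{x_2}P_2$. Equation (12) gives $iG(u,y)=\mathbb E\langle P_0,\widehat\nu(T)-\widehat\nu_\infty(T)\rangle$. By (4),

$$|G(u,y)|\le\epsilon\,\mathbb E[\|P_0\|\|T\|]\le\epsilon\sqrt{1+u}\qquad(0\le y\le u^2/4).\tag{19}$$

**Step 2: continuation.** Fix $u,y>0$ with $a:=(u^2/(4y))^{1/3}<1$. The function

$$F(\zeta)=\frac{G(u/\zeta,\,y\zeta)}{(M+1)\sqrt{1+u/\zeta}}$$

is holomorphic and bounded by one on $\operatorname{Re}\zeta>0$. By (19), $|F|\le\epsilon$ on $(0,a]$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|F(1)|\le\epsilon^\theta$, where $\theta$ is the harmonic measure of $(0,a]$ at $1$ in the slit half-plane.

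The map $\zeta\mapsto\sqrt{\zeta^2-a^2}$ takes this domain onto the right half-plane. It sends the slit to $(-ia,ia)$ and $1$ to $\sqrt{1-a^2}$. Hence $\theta=\frac2\pi\arcsin a\ge a/2$, and

$$|G(u,y)|\le(M+1)\sqrt{1+u}\;\epsilon^{a/2}.\tag{20}$$

Now set

$$q=\lceil\log M\rceil\le r,\qquad K=4000,\qquad y=K^2rq,$$

and assume $n\ge48K^2r$. Let $\Delta\phi=\sum_{l=0}^q(-1)^l\binom ql\phi(q+l)$ act in the variable $u$. For $u\in[q,2q]$, we have $a_0\le a<1$, where $a_0=(q/(4K^2r))^{1/3}$. Equation (20) gives

$$|\Delta G|\le2^q(e^q+1)\sqrt{1+2q}\;\epsilon^{a_0/2}\le e^{4q}\epsilon^{a_0/2}.\tag{21}$$

**Step 3: the low-rank term is small.** If $\operatorname{Re}u\ge-Kq$, then for every $\alpha\ge0$,

$$\operatorname{Re}(1+u\alpha+y\alpha^2)\ge1-\frac{K^2q^2}{4y}=1-\frac q{4r}.$$

At most $r$ of the $\alpha_i$ are nonzero, so $|H_E|\le(1-q/(4r))^{-r/2}\le e^{q/4}$ on this half-plane. Cauchy's estimate gives

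$$|\Delta H_E|\le\sup_{q\le u\le2q}|\partial_u^qH_E|\le q!\,(Kq)^{-q}e^{q/4}.$$

Since $\mathbb E|\omega|\le e^q$ and $e^{5/4}<4$,

$$|\mathbb E[\omega\,\Delta H_E]|\le(4/K)^q=1000^{-q}.\tag{22}$$

**Step 4: the dense term is larger.** Let $z_i$ be independent standard Gaussians, and put $V=\sum_i\alpha_iz_i^2/(1+y\alpha_i^2)$. Then $H_E(u,y)=\prod_i(1+y\alpha_i^2)^{-1/2}\,\mathbb E_ze^{-uV/2}$, so

$$\Delta H_E=\prod_i(1+y\alpha_i^2)^{-1/2}\;\mathbb E_z\big[(e^{-V/2}-e^{-V})^q\big]\ge0.$$

By (13) and the Markov and Chebyshev inequalities, with probability at least $1/2$ the matrix $E_\infty$ satisfies $\sum_i\alpha_i\in[1/2,2]$ and $\sum_i\alpha_i^2\le12/n$. On this event:

- $\omega_\infty\ge e^{-1}(1/2-12/n)\ge1/6$.
- $\prod_i(1+y\alpha_i^2)^{-1/2}\ge e^{-6y/n}\ge e^{-q/8}$.
- $\mathbb E_zV\in[1/4,2]$, because $0\le\alpha-\alpha/(1+y\alpha^2)\le\sqrt y\,\alpha^2/2$ and $\sqrt y\le Kr$.
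- $\operatorname{Var}_zV\le24/n$, so $V\in[1/8,17/8]$ with probability at least $1/2$.

On the last interval, $e^{-V/2}-e^{-V}\ge1/18$. Therefore

$$\mathbb E[\omega_\infty\Delta H_{E_\infty}]\ge\tfrac1{24}(18e^{1/8})^{-q}\ge500^{-q}.\tag{23}$$

Equations (22) and (23) give $|\Delta G|\ge1000^{-q}$. Comparison with (21) yields $\epsilon^{a_0/2}\ge e^{-11q}$, that is,

$$\log(1/\epsilon)\le22\,(4K^2rq^2)^{1/3}.$$

Since $q\le3\log M$ for $M\ge2$, the lower bound follows. $\square$

## Appendix C. Proofs for rank mixtures

### C.1 Proof of Proposition 5.1

Let $T=U\operatorname{diag}(s)V^\top\ne0$ and $x_j=s_j^2$. By (3), $\widehat\nu_{1/t}(T)=iU\operatorname{diag}(s_l\varphi_l(t))V^\top$, where

$$\varphi_l(t)=\frac1{1+tx_l}\exp\Big(-\frac12\sum_j\int_0^{x_j}\frac{du}{1+tu}\Big).$$

The value $t=0$ gives dense ES.

Fix $t\ge0$, and let $\lambda=\sum_j\int_0^{x_j}(1+tu)^{-1}du$. For $0\le u\le\max_jx_j$, the quantity $v=u/(1+tu)$ is at most $\lambda$. If $|z|\le1/(2\lambda)$, then

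$$1+(t+z)u=(1+tu)(1+zv),\qquad|1+zv|\ge\tfrac12,\qquad\operatorname{Re}\frac1{1+zv}\ge\tfrac23.$$

Hence $|\varphi_l(t+z)|\le2e^{-\lambda/3}$. Cauchy's estimate gives

$$\frac{|\varphi_l^{(k)}(t)|}{k!}\le2(2\lambda)^ke^{-\lambda/3}\le2\Big(\frac{6k}e\Big)^k.\tag{24}$$

Apply (9) to each $\varphi_l$, and then use (4). $\square$

### C.2 Proof of Lemma 5.2

The hypothesis implies $|1-t_j/t_l|\ge|1-\tau_j/\tau_l|$ for $l\ne j$. Adding the factors with $l\ge k$, each of which exceeds one, gives

$$|w_j|\le\prod_{l\ge0,\ l\ne j}\frac{Q^2+l^2}{|l^2-j^2|}.$$

Euler's product gives $\prod_{l\ge1}(1+Q^2/l^2)=\sinh(\pi Q)/(\pi Q)$ and, for $j\ge1$, $\prod_{l\ge1,\,l\ne j}|1-j^2/l^2|=1/2$. Therefore

$$\sum_j|w_j|\le\frac{\sinh\pi Q}\pi\Big(\frac1Q+\sum_{j\ge1}\frac{2Q}{Q^2+j^2}\Big)=\sinh(\pi Q)\coth(\pi Q)=\cosh(\pi Q).\qquad\square$$

### C.3 Proof of Corollary 5.3

For $t\le1/6$, the quantity $\lambda$ in (24) is at least $6\log(1+\|T\|^2/6)$. Write $e^{-\lambda/3}=e^{-\lambda/6}e^{-\lambda/6}$ and use $(2\lambda)^ke^{-\lambda/6}\le(12k/e)^k$. For the mixture $\nu$, equation (9) then gives

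$$\|\widehat\nu(T)-\widehat\nu_\infty(T)\|\le\frac{2e^{-k}\|T\|}{1+\|T\|^2/6}.$$

By linearity, it suffices to treat one threshold with $\|G\|=1$. Define a matrix-valued measure on $\mathbb R$ by

$$\eta(I)=\mathbb E\big[S\,\mathbf 1\{\langle G,E\rangle\in I\}\big]-\mathbb E\big[E_\infty\mathbf 1\{\langle G,E_\infty\rangle\in I\}\big].$$

This measure is finite and has no atoms. Its Fourier transform is $\widehat\eta(s)=\widehat\nu(sG)-\widehat\nu_\infty(sG)$, so $\widehat\eta(s)/s$ is integrable.

The difference of the mean fields at $W$ is $\sigma^{-1}\eta((\theta',\infty))$, where $\theta'=(\theta-\langle G,W\rangle)/\sigma$. Apply Lévy inversion on $(\theta',\theta'']$ and let $\theta''\to\infty$, using the Riemann–Lebesgue lemma. This gives

$$\|\eta((\theta',\infty))\|\le\frac1{2\pi}\int_{\mathbb R}\frac{\|\widehat\eta(s)\|}{|s|}\,ds\le\frac{e^{-k}}\pi\int_{\mathbb R}\frac{ds}{1+s^2/6}=\sqrt6\,e^{-k}.\qquad\square$$
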